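# The Exact Cost of Adversarial Responses in Universal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner must lose in metric-valued regression when the responses are adversarial. For every bounded separable value space, and every instance process that is learnable without noise, the optimal long-run excess loss is a product of two constants. One learning rule attains it under all these processes. The first constant is the fraction of time that the process can spend in vanishing sets. The second is geometric: it measures how far a family of balls with the finite intersection property can be from having a common point, in iterated ultrapowers of the value space.

The dichotomy of Blanchard and Jaillet describes when this product is zero, and we obtain a geometric characterization of their finite-time mean estimation property. Among Banach spaces of nontrivial type, the property holds exactly for the superreflexive ones. It also holds for every bounded convex subset of a noncommutative $L_1$ space. As a by-product, we construct a subspace of $\ell_1$ that has the finite-infinite intersection property for balls but is not complemented in its bidual. This answers a question of Lindenstrauss from 1964.

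## 1. Introduction

### 1.1 Motivation and background

In online regression, a learner sees an instance $X_t$, outputs a prediction $\hat Y_t$, and then observes a response $Y_t$. Responses are often curves, densities or matrices, so it is natural to let them lie in a metric space $\mathcal Y$ and to measure errors by a power of the distance. A learner is *universally consistent* if, whatever the responses, its long-run average loss is at most that of any fixed measurable function of the instances.

For noiseless responses and bounded losses, the geometry of $\mathcal Y$ does not affect whether this goal can be reached. For adversarial responses it does. We identify the feature of the geometry that matters and compute what it costs.

### 1.2 Optimistic universal learning

Hanneke [Han21] proposed to assume only that learning is possible, and to look for *optimistically universal* rules, which succeed under every instance process under which some rule succeeds. We ask for more. Under a given process, the rule should achieve the smallest excess loss that any rule can guarantee, including when this number is positive.

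### 1.3 Related works in universal learning

Two classes of processes, $\mathrm{CS}\subset\mathrm{SMV}$, were introduced in [Han21]. For bounded losses, SMV characterizes noiseless learning [Bla22], and CS suffices for arbitrary responses [Han22, BJ23]. Blanchard and Jaillet [BJ23] proved that the processes learnable with adversarial responses are exactly SMV or exactly CS. The first case occurs when $\mathcal Y$ admits finite-time mean estimation (F-TiME).

That property is defined by the existence of an algorithm. It was verified in [BJ23] for totally bounded spaces and countable classification, and refuted for one metric on $\mathbb N$ built for the purpose. The dichotomy also leaves the optimal excess loss undetermined when consistency fails.

Our learning rule treats rare and frequently repeated instances separately. This idea, and the lemma on repetitions that supports it, come from work on contextual bandits by Blanchard, Hanneke and Jaillet [BHJ23].

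### 1.4 Related works on mean estimation and intersections of balls

Raman, Subedi and Tewari [RST23] characterized online learnability for bounded losses by the depth of a game tree. We use a version of their dimension as an intermediate step. Links between online learning, model theory and infinite minimax theorems appear in [CF19, HLM21].

Mirror descent handles all convex Lipschitz losses in superreflexive spaces [SST11], and proximal methods compute means in Hadamard spaces [Bač14]. Jaffe [Jaf24] bases the asymptotic theory of Fréchet means on a weak compactness assumption. Ivanov [Iva26] shows that nontrivial type characterizes a dimension-free Helly theorem for finite families of convex sets. Infinite families of balls were studied by Lindenstrauss [Lin64a] and by Godefroy and Kalton [GK89].

### 1.5 Contributions

**The exact excess loss.** Under every SMV process $\mathbb X$, the optimal excess loss is $\kappa(\mathcal Y)\Delta(\mathbb X)$, and a single rule attains it. The factor $\Delta$ vanishes exactly on CS.

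**The geometry of mean estimation.** The factor $\kappa$ is defined through intersections of balls, and equals the limiting per-round minimax regret of mean estimation. This characterizes F-TiME for all bounded separable metric spaces. We then decide the property for several large classes of spaces.

**A question of Lindenstrauss.** We show that the intersection property of balls does not imply the existence of a projection from the bidual, even for separable spaces.

### 1.6 Organization of the paper

Section 2 gives the definitions and Section 3 the results. Section 4 treats mean estimation, Section 5 regression, and Section 6 Banach spaces. Section 7 lists open questions. Complete proofs are in the appendices.

## 2. Formal setup

### 2.1 Instance and value spaces

The instance space $\mathcal X$ is a separable metric space with its Borel $\sigma$-algebra. The value space $(\mathcal Y,\rho)$ is a nonempty bounded separable metric space, with a fixed dense sequence $(y_j)_{j\ge1}$. The loss is $\ell=\rho^\alpha$ for some $\alpha\ge1$. It is bounded by some $\bar\ell$ and is $L$-Lipschitz in each argument for some $L$.

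Let $\mathcal P\supset\mathcal Y$ be the set of finitely supported probability measures on $\mathcal Y$. For a probability measure $p$, write $\ell(p,z)=\int\ell(y,z)\,dp(y)$. Balls are closed: $B(z,r)=\{y:\ell(y,z)\le r\}$. Complex Banach spaces are viewed as real ones.

### 2.2 Online learning on adversarial responses

The instances form a stochastic process $\mathbb X$, independent of the learner's randomness. A learning rule $f_\cdot$ chooses $\hat Y_t$ measurably from $X_{\le t}$, $Y_{<t}$ and private randomness. The response $Y_t$ may depend on $\mathbb X$ and on the whole past, but not on the randomness drawn by the learner at time $t$. For a measurable $f:\mathcal X\to\mathcal Y$, set

$$\mathcal L_{(\mathbb X,\mathbb Y)}(f_\cdot,f)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).$$

The *worst-case excess loss* of the rule under $\mathbb X$ is

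$$\mathcal E_{\mathbb X}(f_\cdot)=\sup_{\mathbb Y,f}\ \mathbb E\big[\mathcal L_{(\mathbb X,\mathbb Y)}(f_\cdot,f)_+\big].$$

The rule is universally consistent under $\mathbb X$ exactly when $\mathcal E_{\mathbb X}(f_\cdot)=0$.

### 2.3 Mean estimation

Mean estimation is the same problem without instances. Its minimax regret is

$$R_T(\mathcal Y)=\inf_{\text{rules}}\ \sup_{z_1,\dots,z_T,y\in\mathcal Y}\ \mathbb E\sum_{t=1}^T\big(\ell(\hat Y_t,z_t)-\ell(y,z_t)\big).$$

Constant sequences show that $R_T\ge0$.

**Property F-TiME [BJ23]:** $\inf_T R_T(\mathcal Y)/T=0$.

### 2.4 Limit spaces

Let $\mathcal U$ be an ultrafilter on a set $I$. The ultrapower of a set $S$ consists of the families $[s_i]_{i\in I}$ in $S$, identified when they agree for $\mathcal U$-most $i$. It contains $S$ as the constant families. We apply this operation to the pair $\mathcal Y\subset\mathcal P$, and extend the loss by

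$$\ell([p_i],[z_i])=\lim_{\mathcal U}\ell(p_i,z_i).$$

**Definition 2.1.** A *limit space* $(\mathcal Y_\infty,\mathcal P_\infty)$ of $\mathcal Y$ is the union of a chain

$$(\mathcal Y,\mathcal P)=(\mathcal Y_0,\mathcal P_0)\subset(\mathcal Y_1,\mathcal P_1)\subset\cdots$$

in which each pair is an ultrapower of the previous one. The index sets may vary.

The function $\ell^{1/\alpha}$ is a pseudometric on $\mathcal Y_\infty$. After identifying points at distance zero, each step is the usual metric ultrapower. Elements of $\mathcal P_\infty$ play the role of randomized points.

A family of balls has the *finite intersection property* (FIP) if each finite subfamily has a common point.

**Definition 2.2.** The *defect* of a nonempty family of balls $B(z_i,r_i)$ in $\mathcal Y_\infty$ is

$$\inf_{p\in\mathcal P_\infty}\ \sup_i\ \big(\ell(p,z_i)-r_i\big)_+.$$

The constant $\kappa(\mathcal Y)$ is the supremum of the defects of all families with the FIP, in all limit spaces of $\mathcal Y$.

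**Remark 2.3.** Suppose that $\mathcal Y$ is a convex subset of a normed space. The barycenter map $\beta:\mathcal P\to\mathcal Y$ satisfies $\ell(\beta(p),z)\le\ell(p,z)$ and extends to limit spaces. The infimum may therefore be taken over $\mathcal Y_\infty$. In this case $\kappa=0$ says that balls with the FIP acquire a common point after any uniform enlargement of their radii. This statement does not depend on $\alpha$.

## 3. Main results

For a Borel set $A$, let $\hat\mu_{\mathbb X}(A)=\limsup_T\frac1T\sum_{t\le T}\mathbb 1_A(X_t)$. Define

$$\Delta(\mathbb X)=\sup_{A_k\downarrow\emptyset}\ \lim_{k\to\infty}\mathbb E\,\hat\mu_{\mathbb X}(A_k)\in[0,1].$$

**Condition CS:** $\Delta(\mathbb X)=0$.

**Condition SMV:** For every countable Borel partition of $\mathcal X$, the number of cells visited by time $T$ is almost surely $o(T)$.

Our first result gives the exact cost of adversarial responses.

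**Theorem 3.1.** For every bounded separable value space, there is a learning rule $f^\star_\cdot$ such that, for every $\mathbb X\in\mathrm{SMV}$,

$$\mathcal E_{\mathbb X}(f^\star_\cdot)=\inf_{f_\cdot}\mathcal E_{\mathbb X}(f_\cdot)=\kappa(\mathcal Y)\,\Delta(\mathbb X).$$

The lower bound $\mathcal E_{\mathbb X}(f_\cdot)\ge\kappa(\mathcal Y)\Delta(\mathbb X)$ holds for every rule and every process.

The infimum includes rules that know the law of $\mathbb X$, while $f_\cdot^\star$ does not use it. The geometry enters through the next theorem.

**Theorem 3.2.** For every bounded separable value space,

$$\lim_{T\to\infty}\frac{R_T(\mathcal Y)}T=\inf_{T\ge1}\frac{R_T(\mathcal Y)}T=\kappa(\mathcal Y).$$

In particular, $\mathcal Y$ satisfies F-TiME if and only if every family of balls with the FIP, in every limit space, has defect zero.

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. Reflexivity means that bounded closed convex sets with the FIP have a common point. Theorem 3.2 thus identifies F-TiME as an analogue of superreflexivity in which only balls are tested. This weaker requirement can hold far from the reflexive setting.

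**Theorem 3.3.** Let $\mathcal Y$ be a bounded separable convex subset of

1. a Hadamard space,
2. a superreflexive Banach space, or
3. the predual of a von Neumann algebra.

Then $\kappa(\mathcal Y)=0$. Moreover, for fixed $\alpha$, we have $R_T(\mathcal Y)/T\to0$ uniformly over all separable convex subsets of the unit balls of all such preduals.

The first two cases are also within reach of the algorithms mentioned in Section 1.4. The third allows arbitrary convex constraints. It covers any convex set of quantum states under the trace distance, such as the separable states, with a horizon independent of the set and of the dimension. Convexity is needed here (Proposition 6.2).

We next give converses. Recall that a Banach space has *nontrivial type* if, for some $p>1$ and $C$, independent uniform signs $s_i$ satisfy $\mathbb E\|\sum s_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for all finite sequences $(x_i)$.

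**Theorem 3.4.** Let $E$ be a separable Banach space with closed unit ball $B_E$.

1. If $E$ has nontrivial type, then $B_E$ satisfies F-TiME if and only if $E$ is superreflexive.
2. If $E$ is not superreflexive and $0<\epsilon\le1/4$, there is a norm between $(1-\epsilon)\|\cdot\|$ and $(1+\epsilon)\|\cdot\|$ whose unit ball fails F-TiME.
3. For $\alpha=1$ we have $\kappa(B_E)\le1/2$, with equality if $E$ has no finite cotype.

For example, take responses in the unit ball of $C[0,1]$ with the uniform distance as loss. The optimal excess loss under an SMV process is exactly $\Delta(\mathbb X)/2$.

The theorem also rules out two simpler characterizations. No isomorphic invariant characterizes F-TiME, since $\ell_1$ satisfies it and arbitrarily close norms do not. A Helly theorem for finite families does not suffice either: James's nonreflexive space of type 2 [Jam78] satisfies one by [Iva26], but fails F-TiME.

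| Value space | $\kappa$ | Learnable processes |
|---|---|---|
| Bounded convex set in a Hadamard or superreflexive space | $0$ | SMV |
| Bounded convex set in a von Neumann predual | $0$ | SMV |
| Unit ball, nontrivial type, not superreflexive | $>0$ | CS |
| Unit ball of suitable small perturbations of $\ell_1$ | $>0$ | CS |
| Unit ball, no finite cotype, $\alpha=1$ | $1/2$ | CS |

Finally, one might hope to replace the condition on balls by a linear one. If there is a norm-one projection from $E^{**}$ onto $E$, weak* compactness shows that balls of $E$ with the FIP have a common point. The latter property is called the *finite-infinite intersection property*.

**Question [Lin64a, GK89]:** Is every Banach space with the finite-infinite intersection property the range of a norm-one projection on its bidual?

The question is recorded as open in [BD04], and we know of no later solution. The answer is negative.

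**Theorem 3.5.** There is a closed subspace $Z$ of $\ell_1$ that has the finite-infinite intersection property and is not the range of any bounded projection on $Z^{**}$.

## 4. Mean estimation and intersections of balls

Fix $\gamma>0$. Say that $p\in\mathcal P$ is *separated* from a nonempty set $V\subset\mathcal Y$ if some $z\in\mathcal Y$ satisfies

$$\ell(p,z)\ge\sup_{v\in V}\ell(v,z)+\gamma.$$

Every nonempty set has rank at least $0$. A set $V$ has rank at least $n+1$ if every $p\in\mathcal P$ is separated from some subset of $V$ of rank at least $n$. This defines $\operatorname{rk}_\gamma(V)\in\{0,1,\dots,\infty\}$, which is nondecreasing in $V$ and nonincreasing in $\gamma$.

The rank is a version of the dimension of [RST23]. The next lemma follows their argument, which uses the experts construction of [BPS09].

**Lemma 4.1.**

(a) Suppose that $\operatorname{rk}_\gamma(\mathcal Y)\ge n$ and $\gamma'<\gamma$. For $t\le n$, let $\pi_t$ be any map from $\mathcal Y^{t-1}$ to Borel probability measures on $\mathcal Y$. There are $z_1,\dots,z_n,y\in\mathcal Y$ such that

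$$\ell(\pi_t(z_{<t}),z_t)\ge\ell(y,z_t)+\gamma'\qquad\text{for all }t\le n.$$

(b) Suppose that $\operatorname{rk}_\gamma(\mathcal Y)\le N<\infty$. There is a map $\sigma$ from finite lists of centers and radii to $\mathcal P$ with the following property. Whenever $B(z_1,r_1),\dots,B(z_{N+1},r_{N+1})$ have a common point, some $t$ satisfies $\ell(\sigma(z_{<t},r_{<t}),z_t)<r_t+\gamma$. Moreover, for every $\eta>0$,

$$R_T\le\big(\gamma+(1+2L)\eta\big)T+N\bar\ell+\bar\ell\sqrt{NT\ln\big(1+T(2+\bar\ell/\eta)\big)}.\tag{1}$$

The next two propositions connect the rank with the geometry.

**Proposition 4.2.** If $\operatorname{rk}_\gamma(\mathcal Y)<\infty$, then $\kappa(\mathcal Y)\le\gamma$.

**Proposition 4.3.** Let $(\mathcal Y^i)_{i\ge1}$ be value spaces of uniformly bounded diameter with $\operatorname{rk}_\gamma(\mathcal Y^i)\ge i$. Let $(\mathcal Y_1,\mathcal P_1)$ be the ultraproduct of the pairs $(\mathcal Y^i,\mathcal P^i)$ along a free ultrafilter. There is a chain of ultrapowers starting from this pair whose union contains a family of balls with the FIP and defect at least $\gamma$.

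**Proof sketch.** In the ultraproduct, an adversary can exclude any finite number of predictions and remain able to continue. One more ultrapower lets it exclude all current predictions at once. This creates new predictions, which are excluded at the next stage. In the union every prediction has been excluded by a ball, while any finitely many of these balls still meet.

## 5. An optimal learning rule for SMV processes

Let $D_T(A)$ be the number of distinct points of $A$ among $X_1,\dots,X_T$, and put $\nu(A)=\mathbb E\limsup_T D_T(A)/T$. The first lemma is a quantitative form of a construction in [BJ23].

**Lemma 5.1.** Let $N_T(A)$ denote either $\sum_{t\le T}\mathbb 1_A(X_t)$ or $D_T(A)$. Let $A_k\downarrow\emptyset$ and $d=\lim_k\mathbb E\limsup_TN_T(A_k)/T$. There are disjoint Borel sets $(B_m)_{m\ge1}$ and integers $0=t_0<t_1<\cdots$ such that

$$\mathbb E\max_{mt_{m-1}<T\le t_m}\frac{N_T(B_m)}T\ge d-\frac1m,\qquad \mathbb P\Big(\exists t\le t_m:\ X_t\in\bigcup_{j>m}B_j\Big)\le\frac1m.$$

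Fix a countable algebra $\mathcal A$ generating the Borel sets of $\mathcal X$. Let $\mathcal H$ be the countable set of $\mathcal A$-simple functions with values in $\{y_j:j\ge1\}$. The following lemma combines results of [BHJ23] and [Han21]. We include its short proof.

**Lemma 5.2.** If $\mathbb X\in\mathrm{SMV}$, then $\inf_{h\in\mathcal H}\nu(\{f\ne h\})=0$ for every measurable $f$ with values in $\{y_j:j\ge1\}$.

We describe strategies by the distributions they output, and charge a distribution $p$ the loss $\ell(p,Y_t)$. Hedge over $K$ strategies has regret at most $\bar\ell\sqrt{n\ln K/2}$ throughout its first $n$ rounds [CL06].

Apply Hedge to the constants $y_1,\dots,y_n$ and a strategy from the proof of (1). By Theorem 3.2, this gives $n$-round strategies $g^n$ and positive numbers $\epsilon_n\to0$ such that, on every response sequence,

$$\text{the regret of }g^n\text{ against }y\text{ is at most }\ n\big(\epsilon_n+\kappa\,\mathbb 1_{y\notin\{y_1,\dots,y_n\}}\big).\tag{2}$$

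**The learning rule $f^\star_\cdot$.** There is one expert for each pair $(n,h)\in\mathbb N\times\mathcal H$.

1. On the first $n^2$ occurrences of an instance $x$, the expert predicts $h(x)$.
2. It cuts the later occurrences of $x$ into consecutive blocks of length $n$, and runs a fresh copy of $g^n$ on each block.

Enumerate the experts. During rounds $2^j\le t<2^{j+1}$, run a fresh copy of Hedge on the first $j+1$ experts, and sample $\hat Y_t$ from the resulting mixture.

**Proof sketch of Theorem 3.1.** Early occurrences are handled by $\mathcal H$. Later ones cost $\kappa$ per round only where the comparator leaves $\{y_1,\dots,y_n\}$, and these regions decrease to the empty set. For the lower bound, we place a hard sequence on each set $B_m$. Lemma 4.1(a) gives the gap in every round, so the constant is preserved when the number of visits is random.

## 6. Value spaces in Banach spaces

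A Banach space $F$ is *L-embedded* if $F^{**}=F\oplus F_s$, with $\|x+s\|=\|x\|+\|s\|$ for $x\in F$ and $s\in F_s$. Preduals of von Neumann algebras, including $\ell_1$, are L-embedded [HWW93, Chapter IV]. Bader, Gelander and Monod [BGM12] used this decomposition to locate Chebyshev centers in the ambient space. We need to stay inside a given convex set, and the singular part pays for the return to that set.

**Lemma 6.1.** Let $C$ be a convex subset of an L-embedded space $F$. Suppose that the sets $\{y\in C:\|y-z_i\|\le r_i\}$ have the FIP. Then for every $\eta>0$, some $y\in C$ satisfies $\|y-z_i\|\le r_i+\eta$ for all $i$. If every point of $F$ has a nearest point in $C$, one can take $\eta=0$.

The first assertion leads to Theorem 3.3 and the second to Theorem 3.5. The next example shows that Theorem 3.3 cannot follow from a uniform convergence property of distance functions, since such a property would pass to all subsets.

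**Proposition 6.2.** For $\alpha=1$, some countable subset of the unit ball of the trace class has $\kappa\ge\sqrt2-1$.

**Proof sketch of Theorem 3.4.** A non-superreflexive space contains long bounded martingales with large increments. We choose responses that are symmetric about the current value of the martingale, so the learner cannot improve on that value. The comparator is the terminal value. It gains from the current increment but may lose from the later ones. Under nontrivial type, adding independent noise to the responses makes this loss small. In general, a slight flattening of the norm removes it.

## 7. Open research directions

Theorem 3.3 gives a uniform horizon for convex subsets of noncommutative $L_1$ spaces, but its proof gives no rate. It would be interesting to know whether the regret is polynomially smaller than $T$. We also do not know whether a single ultrapower suffices in Definition 2.1. Finally, Theorem 3.1 gives only a lower bound outside SMV, where the optimal excess loss should depend on $R_n(\mathcal Y)$ for small $n$.

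## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 4.1

(a) For any Borel probability measure $\pi$, the function $\ell(\pi,\cdot)$ is a uniform limit of functions $\ell(p,\cdot)$ with $p\in\mathcal P$. To see this, round to the dense sequence and truncate the tail.

Start with $V_0=\mathcal Y$. At step $t$, choose $p_t\in\mathcal P$ approximating $\pi_t(z_{<t})$ within $\gamma-\gamma'$ in this sense. Then choose $V_t\subset V_{t-1}$ of rank at least $n-t$ from which $p_t$ is separated, and let $z_t$ witness the separation. Any $y\in V_n$ has the required property.

(b) Consider a list of balls with nonempty intersection $V$, where $V=\mathcal Y$ for the empty list. Let $n\le N$ be the rank of $V$. There is a $p$ that is not separated from any subset of $V$ of rank $n$. Let $\sigma$ output this $p$. On other lists, define $\sigma$ arbitrarily.

If $\ell(p,z)\ge r+\gamma$, then $V\cap B(z,r)$ is empty or has rank less than $n$. After $N+1$ such steps the intersection is empty. This proves the first claim.

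For (1), let $G=\{0,\eta,\dots,\lceil\bar\ell/\eta\rceil\eta\}$. An expert is specified by a set $S\subset\{1,\dots,T\}$ of size at most $N$ and radii $(r_s)_{s\in S}$ in $G$. At time $t$ it outputs $\sigma((z_s,r_s)_{s\in S,\,s<t})$. There are at most $(1+T|G|)^N$ experts.

Given a comparator $y$, round $\ell(y,z_t)$ up to $r_t\in G$. Build $S$ chronologically, including $t$ whenever the current output has loss at least $r_t+\gamma$. All the balls contain $y$, so $|S|\le N$. This expert has regret at most $(\gamma+\eta)T+N\bar\ell$. Running Hedge over all experts adds at most the last term of (1).

To make the strategy measurable, first round each response to the first $y_j$ within distance $\eta$. This adds at most $2L\eta T$ to the regret. ∎

### A.2 Proof of Proposition 4.2

Take $N$ and $\sigma$ from Lemma 4.1(b). For all real $r_1,\dots,r_{N+1}$ and all points $y,z_1,\dots,z_{N+1}$,

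$$\big(\forall t:\ \ell(y,z_t)<r_t\big)\ \Longrightarrow\ \big(\exists t:\ \ell(\sigma(z_{<t},r_{<t}),z_t)\le r_t+\gamma\big).\tag{3}$$

Extend $\sigma$ to an ultrapower coordinatewise, keeping the radii fixed. If the strict inequalities in (3) hold in the ultrapower, they hold in $\mathcal U$-most coordinates. Each such coordinate provides an index $t$, and one index is provided by $\mathcal U$-most coordinates. Taking the limit proves (3) in the ultrapower.

The successive extensions are compatible, and (3) involves finitely many points. Hence (3) holds in every limit space.

Suppose that a family with the FIP has defect greater than $\gamma+\eta$ for some $\eta>0$. Add $\eta$ to all its radii. We can then choose $N+1$ enlarged balls successively so that each violates the inequality on the right of (3). A common point of the corresponding original balls satisfies the left side of (3), a contradiction. ∎

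### A.3 Proof of Proposition 4.3

The definition of separation applies to every pair in the chain. It has two properties.

- Separation from a set implies separation from each nonempty subset.
- If $p_i$ is separated from $W_i$ for $\mathcal U$-most $i$, then $[p_i]$ is separated from $[W_i]=\{[w_i]:w_i\in W_i\}$. The family of witnesses $[z_i]$ is a witness.

Call a nonempty collection $\mathcal W$ of nonempty subsets of $\mathcal Y_k$ *evasive* if, for every $W\in\mathcal W$ and $p\in\mathcal P_k$, the element $p$ is separated from some $W'\in\mathcal W$ with $W'\subset W$. By iteration, one such $W'$ can be chosen for any finite set of elements $p$.

**Step 1: an evasive collection.** Let $\mathcal W_1$ consist of the sets $[V_i]$, where $V_i\subset\mathcal Y^i$ is nonempty and $\operatorname{rk}_\gamma(V_i)\to\infty$ along the ultrafilter. It contains $\mathcal Y_1$.

Take such a set and an element $[p_i]\in\mathcal P_1$. Whenever $V_i$ has positive rank, $p_i$ is separated from a subset $V_i'$ of rank at least $\min(i,\operatorname{rk}_\gamma(V_i))-1$. Put $V_i'=V_i$ for the other indices. Then $[V_i']\in\mathcal W_1$, and $[p_i]$ is separated from it. So $\mathcal W_1$ is evasive. Set $W_1=\mathcal Y_1$.

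**Step 2: excluding all of $\mathcal P_k$.** Suppose that $\mathcal W_k$ is evasive and $W_k\in\mathcal W_k$. Let $I$ be the set of finite subsets of $\mathcal P_k$. Take an ultrafilter on $I$ that contains $\{F:p\in F\}$ for every $p\in\mathcal P_k$, and use it to define $(\mathcal Y_{k+1},\mathcal P_{k+1})$.

Let $\mathcal W_{k+1}$ consist of all ultraproducts of members of $\mathcal W_k$. It is evasive by the second property above.

For each $F\in I$, choose $W^F\in\mathcal W_k$ with $W^F\subset W_k$, from which every member of $F$ is separated. Put $W_{k+1}=[W^F]$. Every $p\in\mathcal P_k$ is separated from $W_{k+1}$. There is therefore a ball $B(z_{k,p},r_{k,p})$, centered in $\mathcal Y_{k+1}$, such that

$$W_{k+1}\subset B(z_{k,p},r_{k,p}),\qquad\ell(p,z_{k,p})\ge r_{k,p}+\gamma.\tag{4}$$

Also, since $W^F\subset W_k$ for all $F$, any ball centered in $\mathcal Y_k$ that contains $W_k$ contains $W_{k+1}$ when viewed in $\mathcal Y_{k+1}$.

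**Step 3: the union.** View all the balls in (4) as balls of $\mathcal Y_\infty$. Those chosen up to stage $k$ contain the nonempty set $W_{k+1}$, so the family has the FIP. Every $p\in\mathcal P_\infty$ belongs to some $\mathcal P_k$. By (4), the defect is at least $\gamma$. ∎

### A.4 Proof of Theorem 3.2

Let $\gamma^*=\sup(\{0\}\cup\{\gamma>0:\operatorname{rk}_\gamma(\mathcal Y)=\infty\})$. Proposition 4.2 gives $\kappa\le\gamma^*$. Proposition 4.3 with $\mathcal Y^i=\mathcal Y$ gives $\kappa\ge\gamma^*$.

Apply Lemma 4.1(a) to the laws of the predictions of an arbitrary rule. Together with $R_T\ge0$, this gives $R_T\ge\gamma^*T$ for every $T$. Finally, (1) gives $\limsup_TR_T/T\le\gamma^*$. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 5.1

Set $k_1=1$. Given $k_m$ and $t_{m-1}$, we have

$$\mathbb E\sup_{T>mt_{m-1}}N_T(A_{k_m})/T\ge d.$$

By monotone convergence, restricting the supremum to $T\le t_m$ loses at most $1/(2m)$ for a large enough $t_m$. Since $A_k\downarrow\emptyset$, there is $k_{m+1}>k_m$ such that $X_1,\dots,X_{t_m}$ meets $A_{k_{m+1}}$ with probability at most $1/(2m)$. The sets $B_m=A_{k_m}\setminus A_{k_{m+1}}$ satisfy both claims. ∎

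### B.2 Proof of Lemma 5.2

We first show that $A_k\downarrow\emptyset$ implies $\nu(A_k)\to0$. Apply Lemma 5.1 with $N_T=D_T$ and $d=\lim_k\nu(A_k)$. Choose $\eta_m>0$ such that, with probability at least $1-1/m$, distinct points among $X_1,\dots,X_{t_m}$ are more than $\eta_m$ apart.

Partition each $B_m$ into countably many Borel sets of diameter at most $\eta_m$, and add the complement of $\bigcup_mB_m$ as one more cell. If $C_T$ counts the cells visited by time $T$, then

$$\mathbb E\max_{mt_{m-1}<T\le t_m}C_T/T\ge d-2/m.$$

The reverse Fatou lemma gives $\mathbb E\limsup_TC_T/T\ge d$. By SMV, $d=0$.

The function $\nu$ is monotone and finitely subadditive. By what we just proved, the sets $A$ with $\inf_{G\in\mathcal A}\nu(A\triangle G)=0$ form a monotone class. This class contains $\mathcal A$, hence all Borel sets.

Now choose $k$ with $\nu(\{f\notin\{y_1,\dots,y_k\}\})$ small, and approximate each set $\{f=y_j\}$, $j\le k$, by some $G_j\in\mathcal A$. Let $h(x)=y_j$ for the first $j$ with $x\in G_j$, and $h(x)=y_1$ if there is none. The set $\{f\ne h\}$ lies in the union of these $k+1$ error sets. ∎

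### B.3 Proof of Theorem 3.1

**Upper bound.** Every measurable comparator is a uniform limit of measurable functions with values in $\{y_j:j\ge1\}$. Since $\ell$ is Lipschitz, it suffices to treat such a function $f$. Put $A_n=\{f\notin\{y_1,\dots,y_n\}\}$, so that $A_n\downarrow\emptyset$.

Consider expert $(n,h)$ up to time $T$. The first $n^2$ occurrences of all instances contribute regret at most $\bar\ell n^2D_T(\{f\ne h\})$. Each instance has at most one unfinished block, and only if it has occurred more than $n^2$ times. Unfinished blocks therefore contain at most $T/n$ rounds.

On each completed block the comparator is constant, so (2) applies. For every sequence of responses, the expert's regret is thus at most

$$\bar\ell n^2D_T(\{f\ne h\})+\Big(\frac{\bar\ell}n+\epsilon_n\Big)T+\kappa\sum_{t\le T}\mathbb 1_{A_n}(X_t).$$

The Hedge mixtures $p_t$ have regret $o(T)$ against each fixed expert. The variables $\ell(\hat Y_t,Y_t)-\ell(p_t,Y_t)$ are bounded martingale differences, so their averages tend to zero almost surely. Hence

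$$\mathbb E\big[\mathcal L_{(\mathbb X,\mathbb Y)}(f^\star_\cdot,f)_+\big]\le\bar\ell n^2\nu(\{f\ne h\})+\frac{\bar\ell}n+\epsilon_n+\kappa\,\mathbb E\hat\mu_{\mathbb X}(A_n).$$

Take the infimum over $h$ using Lemma 5.2, then let $n\to\infty$. This gives $\mathcal E_{\mathbb X}(f_\cdot^\star)\le\kappa\Delta(\mathbb X)$.

**Lower bound.** We may assume $\kappa>0$. Fix a rule, a number $0<\gamma<\kappa$, and sets $A_k\downarrow\emptyset$. Let $d=\lim_k\mathbb E\hat\mu_{\mathbb X}(A_k)$. Apply Lemma 5.1 to the numbers of visits, and let $T_m$ be the first time attaining the maximum there. It is a function of $\mathbb X$.

We construct deterministic values $z^m_1,\dots,z^m_{t_m}$ and $v^m$ by induction on $m$. In phase $m$, which consists of the times $t_{m-1}<t\le t_m$, the responses are

$$Y_t=\begin{cases}z^m_u&\text{if this is the }u\text{-th visit to }B_m\text{ in the phase},\\ v^j&\text{if }X_t\in B_j\text{ with }j<m,\\ y_1&\text{otherwise.}\end{cases}$$

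The comparator $f$ equals $v^m$ on $B_m$ and $y_1$ outside $\bigcup_m B_m$.

Suppose that the earlier phases are defined. Let $\tau_u$ be the time of the $u$-th visit to $B_m$ in phase $m$, or $\infty$ if there is none. Put $w_u=\mathbb 1_{\tau_u\le T_m}/T_m$ and

$$\pi_u(\cdot)=\frac{\mathbb E\big[w_u\mathbb 1\{\hat Y_{\tau_u}\in\cdot\}\big]}{\mathbb E w_u},$$

choosing $\pi_u$ arbitrarily when $\mathbb Ew_u=0$. Among the values still to be chosen, this measure depends only on $z_1^m,\dots,z_{u-1}^m$.

By A.4, the rank of $\mathcal Y$ is infinite at some scale larger than $\gamma$. Lemma 4.1(a) therefore provides the values $z_u^m$ and $v^m$, with

$$\mathbb E\sum_uw_u\big(\ell(\hat Y_{\tau_u},z^m_u)-\ell(v^m,z^m_u)\big)\ge\gamma\,\mathbb E\sum_uw_u\ge\gamma\Big(d-\frac2m\Big).$$

The last inequality uses $t_{m-1}/T_m\le1/m$.

The rounds before phase $m$ contribute at least $-\bar\ell/m$ to the average regret at time $T_m$. In the remaining rounds of the phase, $f$ has zero loss unless $X_t\in\bigcup_{j>m}B_j$. The probability that such a round occurs is at most $1/m$. Thus

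$$\mathbb E\,\frac1{T_m}\sum_{t\le T_m}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big)\ge\gamma\Big(d-\frac2m\Big)-\frac{2\bar\ell}m.$$

Since $T_m\to\infty$, the reverse Fatou lemma gives $\mathbb E\mathcal L_{(\mathbb X,\mathbb Y)}(f_\cdot,f)\ge\gamma d$. Take the supremum over $\gamma$ and $(A_k)$. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Lemma 6.1

By weak* compactness, some $\xi$ in the weak* closure of $C$ in $F^{**}$ satisfies $\|\xi-z_i\|\le r_i$ for all $i$. Write $\xi=x+s$ with $x\in F$ and $s\in F_s$.

The Hahn–Banach theorem gives $\phi\in F^*$ of norm at most one with $\phi(c-x)\ge\operatorname{dist}(x,C)$ for all $c\in C$. Passing to $\xi$ shows that $\|s\|\ge\operatorname{dist}(x,C)$. Choose $y\in C$ with $\|y-x\|\le\|s\|+\eta$. Then

$$\|y-z_i\|\le\|x-z_i\|+\|s\|+\eta=\|\xi-z_i\|+\eta\le r_i+\eta.$$

If $x$ has a nearest point in $C$, that point works with $\eta=0$. ∎

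### C.2 Proof of Theorem 3.3

Identify points at distance zero. A family with a common point in the completion of $\mathcal Y_\infty$ has defect zero, because $\ell$ is Lipschitz.

(1) Midpoints and the CAT(0) inequality pass to ultrapowers, increasing unions and completions. The completion of $\mathcal Y_\infty$ is therefore a Hadamard space. In such a space, bounded closed convex sets with the FIP have a common point [Mon06, Theorem 14].

For (2) and (3), let $E$ be the ambient space. Then $\mathcal Y_\infty$ is a convex subset of the completed union $E_\infty$ of the corresponding Banach ultrapowers. The space $E_\infty$ is finitely representable in $E$. It consequently embeds linearly and isometrically in a single ultrapower of $E$ [Hei80, Section 6].

(2) The space $E_\infty$ is reflexive. The closure of $\mathcal Y_\infty$ is weakly compact, and balls are weakly closed.

(3) Ultrapowers of preduals of von Neumann algebras are again such preduals [Gro84, Ray02]. So $\mathcal Y_\infty$ is a convex subset of an L-embedded space, and Lemma 6.1 applies.

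For uniformity, fix $\gamma>0$. Suppose that convex subsets $\mathcal Y^i$ of unit balls of preduals $E^i$ have $\operatorname{rk}_\gamma(\mathcal Y^i)\ge i$. They all lie in the $\ell_1$-sum of the $E^i$, which is also a von Neumann predual. The union produced by Proposition 4.3 is then a convex subset of an L-embedded space. Its family of defect at least $\gamma$ contradicts Lemma 6.1.

The ranks at scale $\gamma$ are therefore uniformly bounded, and (1) gives uniform convergence. ∎

### C.3 Proof of Proposition 6.2

Take a graph on $\{1,\dots,m\}$. Let $\mathsf X_v,\mathsf Z_v$ be the Pauli matrices acting on the $v$-th factor of $(\mathbb C^2)^{\otimes m}$, and set

$$U_v=\mathsf X_v\prod_{u<v,\ u\text{ not adjacent to }v}\mathsf Z_u.$$

These are Hermitian unitaries. Distinct nonadjacent vertices give anticommuting matrices, and adjacent vertices give commuting matrices with traceless product. The matrices $2^{-m}U_v$ thus have trace norm one, and their distances are $\sqrt2$ and $1$ respectively.

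For each $T$, use the incidence graph between a set of $T^2$ points and its subsets of size at most $T$. Place the different graphs in orthogonal blocks, which are at distance $2$ from each other.

Draw $T$ responses independently and uniformly from the $T^2$ points. Every prediction is at distance at least $\sqrt2$ from all but at most $T$ of these points. The vertex representing the set of responses has loss $1$ in every round. Hence $R_T/T\ge\sqrt2(1-1/T)-1$, and Theorem 3.2 applies. ∎

### C.4 Proof of Theorem 3.4

By Theorem 3.2 and Remark 2.3, we may take $\alpha=1$. By averaging, it suffices to exhibit random responses and comparators. We repeatedly use the following consequence of the triangle inequality: if $Z-c$ has a symmetric law, then

$$\mathbb E\|y-Z\|\ge\mathbb E\|c-Z\|\qquad\text{for every }y\in E.\tag{5}$$

We also use James's tree theorem [Pis16, Chapter 11]. If $E$ is not superreflexive, there is $\theta>0$ such that, for every $T$, the ball $B_E$ contains a martingale

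$$M_t=M_{t-1}+s_tv_t,\qquad\theta\le\|v_t\|\le1,\qquad1\le t\le T.$$

Here $M_0$ is constant, the $s_t$ are independent uniform signs, and $v_t$ is a function of $s_{<t}$.

**Part 1.** Sufficiency is Theorem 3.3. Suppose that $E$ has type $p>1$ with constant $C$ and is not superreflexive. Fix $n$ with $8Cn^{1/p}\le\theta n/4$. This number does not depend on $T$.

Condition on $s_{<t}$. Let $\xi_\pm$ have the conditional law of $M_T-M_t$ given $s_t=\pm1$. These variables are centered and have norm at most $2$. Using independent copies, define

$$\zeta=\xi_+-\xi_+'+\xi_--\xi_-'.$$

This variable is symmetric and has norm at most $8$. Let $S_k$ be a sum of $k$ independent copies of $\zeta$. The type inequality gives $\mathbb E\|S_k\|\le\theta n/4$ for $k\le n$.

Draw $K$ uniformly from $\{0,\dots,n-1\}$, and draw $S_K$ using fresh randomness. The response is

$$Z_t=M_{t-1}+2ns_tv_t+S_K,$$

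which has norm at most $10n$. Put $\varphi(a)=\mathbb E\|av_t+S_K\|$. Given the past, $Z_t$ is symmetric about $M_{t-1}$. By (5), the learner's conditional expected loss is at least $\varphi(2n)$.

For the comparator $M_T$, write

$$Z_t-M_T=(2n-1)s_tv_t+S_K-(M_T-M_t).$$

Given $s_t$, the term $-(M_T-M_t)$ is independent of $S_K$ and has the law of one of the four summands of $\zeta$. By Jensen's inequality, adding the other three cannot decrease the expected norm. Using symmetry and then telescoping over $K$,

$$\mathbb E\|Z_t-M_T\|\le\mathbb E\|(2n-1)v_t+S_{K+1}\|\le\varphi(2n-1)+\frac{\mathbb E\|S_n\|}n\le\varphi(2n-1)+\frac\theta4.$$

Since $\varphi$ is convex,

$$\varphi(2n)-\varphi(2n-1)\ge\frac{\varphi(2n)-\varphi(0)}{2n}\ge\theta-\frac{\mathbb E\|S_K\|}n\ge\frac{3\theta}4.$$

The expected regret is at least $\theta/2$ per round. Rescaling into $B_E$ gives $R_T\ge\theta T/(20n)$ for every $T$.

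**Part 2.** Fix one martingale for each $T$. Enumerate all their nodes $(T,t,s_{<t})$ by $j\ge1$. Let $v^j$ be the direction at node $j$, and let $F_j$ be the finite-dimensional span of all values of its martingale. Choose a norm-one functional $\phi_j$ with $\phi_j(v^j)\ge\theta$.

We inductively choose unit vectors $w_j$ and norm-one functionals $\psi_j$ such that

$$\psi_i(w_j)=\mathbb 1_{i=j},\qquad\psi_j|_{F_j}=0,\qquad\phi_j(w_j)=0.$$

The Krein–Krasnoselskii–Milman lemma [LT77, Lemma 2.c.8] states that, for a finite-dimensional subspace $H$, any subspace of larger dimension contains a unit vector at distance one from $H$. Apply it to $H=F_j+\operatorname{span}(w_i:i<j)$ and the infinite-dimensional subspace $\ker\phi_j\cap\bigcap_{i<j}\ker\psi_i$. This gives $w_j$. Hahn–Banach gives $\psi_j$, vanishing on $H$.

Define

$$\|x\|'=\max\Big\{(1-\epsilon)\|x\|,\ \sup_j|\psi_j(x)+\epsilon\phi_j(x)|\Big\}.$$

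This norm lies between the required bounds. For $a\in F_j$ with $\|a\|\le\epsilon$, we have

$$\|w_j-a\|'=1-\epsilon\phi_j(a).\tag{6}$$

Indeed, the $j$-th term equals the right side, which is at least $1-\epsilon^2$. The first term is at most $1-\epsilon^2$, and all others are at most $2\epsilon+\epsilon^2\le1-\epsilon^2$.

At node $j$, give the response $Z_t=\frac\epsilon2M_{t-1}+s_tw_j$. By (5) and (6), the learner's conditional expected loss is at least $1$. For the comparator $\frac\epsilon2M_T$, apply (6) with $a=\frac\epsilon2s_t(M_T-M_{t-1})$. Its conditional expected loss is

$$1-\frac{\epsilon^2}2\phi_j(v^j)\le1-\frac{\epsilon^2\theta}2.$$

All these points have new norm at most $2$. Rescaling gives $R_T\ge\epsilon^2\theta T/4$ for the new unit ball.

**Part 3.** Consider a family with the FIP in a limit space. If all radii are at least $1/2$, the origin shows that the defect is at most $1/2$. Otherwise, take a center $z_j$ with $r_j<1/2$. Pairwise intersection gives $\|z_j-z_i\|\le r_i+1/2$ for all $i$. So $\kappa\le1/2$.

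If $E$ has no finite cotype, the Maurey–Pisier theorem [MP76] gives, for all $T$ and $\epsilon>0$, vectors $e_1,\dots,e_T$ such that

$$(1-\epsilon)\max_t|a_t|\le\Big\|\sum_ta_te_t\Big\|\le\max_t|a_t|\qquad\text{for all }a\in\mathbb R^T.$$

Take $Z_t=s_te_t$. The learner's expected loss is at least $1-\epsilon$ per round by (5). The comparator $\frac12\sum_ts_te_t$ has loss at most $1/2$. Hence $R_T\ge T/2$. ∎

### C.5 Proof of Theorem 3.5

Let $D$ be the countable set of nonzero, finitely supported sequences with entries in $\{-1,0,1\}$. Define the norm-one operator $Q:\ell_1(D)\to c_0$ by $Qe_d=d$, and let $Z=\ker Q$.

**The intersection property.** Given $x\in c_0$, list the distinct nonzero values of $|x_n|$ as $a_1>a_2>\cdots$, appending $0$ if the list is finite. Then

$$x=\sum_{k:\,a_k>0}(a_k-a_{k+1})\,\operatorname{sign}(x)\mathbb 1_{|x|\ge a_k}.$$

Thus $x$ has a preimage under $Q$ of norm exactly $\|x\|_\infty$.

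For $u\in\ell_1(D)$, let $u'$ be such a preimage of $Qu$. Since $\operatorname{dist}(u,Z)\ge\|Qu\|_\infty=\|u'\|$, the point $u-u'$ is a nearest point to $u$ in $Z$. Lemma 6.1 with $\eta=0$ shows that balls of $Z$ with the FIP have a common point.

**No projection.** We use the lifting argument of [Lin64b]. Let $\mathcal S_n\subset L_1[0,1]$ be the space of functions constant on dyadic intervals of length $2^{-n}$, for $n\ge1$, and let $\mathcal S=\bigcup_n\mathcal S_n$. With $(r_m)_{m\ge1}$ the Rademacher functions, define

$$\Lambda:\mathcal S\to c_0,\qquad\Lambda g=\Big(\int g\,r_m\Big)_{m\ge1}.$$

For a dyadic interval $I$ of length $2^{-n}$, the sequence $d_I=\Lambda(2^n\mathbb 1_I)$ belongs to $D$. The map $2^n\mathbb 1_I\mapsto e_{d_I}$ extends to a linear contraction $J_n:\mathcal S_n\to\ell_1(D)$ with $QJ_n=\Lambda$ on $\mathcal S_n$.

Let $J_\infty g$ be the weak* limit of $J_ng$ in $\ell_1(D)^{**}$ along a fixed free ultrafilter. For $g\in\mathcal S_m$ and $n\ge m$, the difference $J_ng-J_mg$ lies in $Z$. Hence $J_\infty g-J_mg\in Z^{\perp\perp}=Z^{**}$.

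Suppose that $\Pi:Z^{**}\to Z$ is a bounded projection. For $g\in\mathcal S_m$, set

$$Jg=J_mg+\Pi(J_\infty g-J_mg).$$

This does not depend on $m$, because $\Pi$ fixes $Z$. So $J:\mathcal S\to\ell_1(D)$ is linear, has norm at most $1+2\|\Pi\|$, and satisfies $QJ=\Lambda$.

The Rademacher functions tend weakly to zero in $L_1$. By the Schur property of $\ell_1$, we get $\|Jr_m\|\to0$. But $\|QJr_m\|_\infty=\|\Lambda r_m\|_\infty=1$ for every $m$, a contradiction. ∎
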